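# Fixation in switching multi-player games: a logarithmic scaling limit, and optimal switching for games with shared equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-population behaviour of a single mutant in two-strategy multi-player games whose payoffs are switched by a random environment. The intensity of selection is fixed, all equilibria are simple, and the initial environment favours the rare mutant. Suppose there is no frequency at which every environment selects against the mutant. Fixation with non-vanishing probability then becomes possible at a sharp threshold of $LN\log N$ steps, where $N$ is the population size and $L$ is explicit. When the environment switches on this time scale, the fixation probability and the rescaled fixation and sojourn times are given by a piecewise linear limit process. We solve this process for two environments with opposite directions of selection. For two environments that share at least two internal equilibria, we prove that the optimum observed numerically by Baron and Galla persists in large populations. Among all switching rates with mean period at most $e^{\kappa N}$, for a small $\kappa>0$, the conditional fixation time is minimised at a period of order $N\log N$, with a non-vanishing share of time in each environment. For two-player games with opposite directions of selection, the limiting fixation time has no minimum over the two switching rates.

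## 1 Introduction

The fate of a mutant in a finite population is decided jointly by selection and demographic noise. For two types in a constant environment this is well understood. Fixation probabilities and times are explicit sums, whose behaviour for large population size $N$ is known [1, 2]. In particular, an attracting internal equilibrium holds the population for a time exponential in $N$. Multi-player games can have several internal equilibria [3], so a mutant may face a sequence of such obstacles.

No comparable sums are available when the environment changes. Ashcroft, Altrock and Galla [4] reduced the problem to linear recursions, and studied switching between a coexistence game and a coordination game with the same equilibrium. Baron and Galla [5] extended the method to sojourn times. They applied it to three-player games with two internal equilibria, whose stabilities are exchanged at each switch. At $N=50$ they found that the conditional fixation time has a minimum in both switching parameters, an effect they did not find with two players. The probability of fixation by a deadline has a maximum, while the eventual fixation probability appeared to be monotone. This leaves open whether the optimum survives in large populations, where it lies, and why it should need three players.

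Optimal switching rates are known in other settings as resonant activation [6], and have been explained heuristically for population extinction [7]. Fixation under fluctuating frequency-independent selection has been studied by diffusion methods [8]. Rigorous work on random switching has concentrated on environments that last of the order of one generation, or $N$ steps. The population then converges to a randomly switched flow [9, 10], and extinction times can be logarithmic or polynomial in $N$ [11]. A switched flow never crosses an equilibrium common to all environments, so that limit does not describe fixation in the games of [4, 5].

We show that the appropriate time scale is $N\log N$ steps. For any finite family of games with simple equilibria we find the shortest time in which fixation can occur with non-vanishing probability, and identify the limiting dynamics on this scale. Our main result concerns two environments that share at least two internal equilibria and nowhere both oppose the mutant. It locates the global optimum over all switching periods from two steps to $e^{\kappa N}$ steps. For opposite directions of selection the limiting probabilities and times are explicit. They show why two-player games behave differently, and that the monotonicity seen in [5] fails for large $N$.

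Two ingredients have precedents. Piecewise linear limits for logarithms of population sizes appear in [12], and in [13] for periodic environments that change faster than ours. The random choice of a direction at an unstable equilibrium, after a logarithmic delay, is studied in [14, 15]. We combine these at shared equilibria. To compare all switching rates we also need a bound on conditional times that remains valid when fixation is very rare, and we obtain it from monotonicity.

Sec. 2 sets up the model. Sec. 3 treats general games, and Sec. 4 treats optimal switching between two environments. Sec. 5 lists what remains open. All proofs are in the Supplement.

## 2 Model definition

### 2.1 Population and environment

Let $X_n\in\{0,\dots,N\}$ be the number of mutants after $n$ steps, and $x_n=X_n/N$. The environment $\sigma_n$ takes finitely many values. In environment $\sigma$ the population moves from $i$ to $i\pm1$ with probability

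$$\omega^\pm_{i,\sigma}=x(1-x)\big[w^\pm_\sigma(x)+O(1/N)\big],\qquad x=i/N. \tag{1}$$

The error is uniform, and the $w^\pm_\sigma$ are positive $C^2$ functions on $[0,1]$. Put

$$F_\sigma=x(1-x)(w^+_\sigma-w^-_\sigma),\qquad D_\sigma=x(1-x)(w^+_\sigma+w^-_\sigma).$$

**Throughout we assume that $D_\sigma<1$ and that all zeros of each $F_\sigma$ in $[0,1]$ are simple.** A zero $z$ is an *equilibrium*. It is attracting if $F_\sigma'(z)<0$ and repelling otherwise.

Unless stated otherwise, the environment is an autonomous Markov chain with transition probabilities $\mu_{\sigma\to\sigma'}$, and the next states of population and environment are drawn independently given the present. More generally, a *protocol* is any rule for choosing $\sigma_n$ from the past. It may use feedback from the population.

We start from $X_0=1$. We write $\varphi$ for the fixation probability, and $Q(n)$ for the probability of fixation within $n$ steps. Conditionally on fixation, $t^\star$ is the mean fixation time and $t_j^\star$ is the mean number of steps spent at $j$. The fixation probability from $(i,\sigma)$ is $\varphi_{i,\sigma}$. Finally, $\ell=\log N$.

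### 2.2 Families of multi-player games

For groups of fixed size, the payoff advantage of a mutant is $g_\sigma(x)+O(1/N)$, with $g_\sigma$ a polynomial of degree less than the group size. The Moran process of [4, 5], at fixed intensity of selection $\beta>0$, has

$$w^+_\sigma=\frac{e^{\beta g_\sigma}}{1-x+xe^{\beta g_\sigma}},\qquad w^-_\sigma=\frac{1}{1-x+xe^{\beta g_\sigma}}.$$

The Fermi process has $w^\pm_\sigma=1/(1+e^{\mp\beta g_\sigma})$. Both satisfy our assumptions if $g_\sigma(0)g_\sigma(1)\neq0$ and the roots of $g_\sigma$ in $(0,1)$ are simple.

An environment $\sigma$ is *favourable* if $F_\sigma'(0)>0$. For a favourable initial environment $\sigma_0$, set $q=w^-_{\sigma_0}(0)/w^+_{\sigma_0}(0)<1$.

Let $F^*=\max_\sigma F_\sigma$. We call the family of games *passable* if $F^*\ge0$ on $[0,1]$. Put $d(0)=d(1)=1$, and $d(z)=1/2$ for $0<z<1$. Demographic noise dominates selection within a distance $N^{-d(z)}$ of an equilibrium $z$. For a passable family define

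$$L=\sum_{z:\,F^*(z)=0}\ \sum_{\text{sides of }z\text{ in }[0,1]}\frac{d(z)}{|\text{one-sided slope of }F^*\text{ at }z|}. \tag{2}$$

These slopes are non-zero because all equilibria are simple.

## 3 Fixation and sojourn times in large populations

### 3.1 The speed of fixation

The relevant switching regime is

$$N\ell\,\mu_{\sigma\to\sigma'}\longrightarrow\alpha_{\sigma\sigma'}\in(0,\infty)\qquad\text{for all }\sigma\ne\sigma'. \tag{3}$$

**Theorem 1.**

(a) *If the family is not passable, there is $c>0$ such that $Q(e^{cN})\le e^{-cN}$ for large $N$, under every protocol.*

(b) *If it is passable and $t<L$, then $Q(tN\ell)\to0$, uniformly over all protocols.*

(c) *If it is passable, $t>L$, the initial environment is favourable and (3) holds, then $\liminf Q(tN\ell)>0$.*

Random switching therefore attains, with positive probability, a speed that feedback control cannot improve on.

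### 3.2 The limit process

Let $0=z_0<z_1<\dots<z_{m+1}=1$ be the equilibria of all the games together. For $z_j\le x<z_{j+1}$, and for $x=1$ with $j=m$, set

$$\Psi_N(x)=j+1+\frac1\ell\log\frac{\max\{x-z_j,\ N^{-d(z_j)}\}}{\max\{z_{j+1}-x,\ N^{-d(z_{j+1})}\}}.$$

This coordinate magnifies the neighbourhood of $z_j$ into the *cell* $[j,j+1]$. In the limit, the equilibria correspond to the *nodes* $y_0=0$, $y_j=j+\frac12$ for $1\le j\le m$, and $y_{m+1}=m+2$. Every other fixed frequency is sent to an integer.

Let the environment run in continuous time with rates $\alpha_{\sigma\sigma'}$, starting in a favourable state. Define a process $\xi_t\in[0,m+2]$ by the following rules, where $\sigma$ is the current environment.

1. In a cell with $F_\sigma(z_j)=0$, it moves at speed $|F'_\sigma(z_j)|$. It moves towards $y_j$ if $z_j$ is attracting, and away from $y_j$ otherwise.
2. A cell with $F_\sigma(z_j)\neq0$ is crossed instantly, in the direction given by the sign of $F_\sigma(z_j)$.
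3. At an attracting internal node it waits. If a switch makes that node repelling, it leaves to the left or right with probability $1/2$ each.
4. It starts at $0$. It stops at the time $\zeta$ when it returns to $0$ or reaches $m+2$. The latter event is called fixation.

Write $P(\alpha)=\mathbb P(\text{fixation})$ and $\Theta(\alpha)=\mathbb E[\zeta\mid\text{fixation}]$.

**Theorem 2.** *Suppose that the family is passable, the initial environment is favourable and (3) holds. Then $P(\alpha)>0$, $\Theta(\alpha)<\infty$, and*

$$\varphi\to(1-q)P(\alpha),\qquad \frac{t^\star}{N\ell}\to\Theta(\alpha).$$

*Moreover $Q(tN\ell)\to(1-q)\,\mathbb P(\text{fixation},\ \zeta\le t)$ wherever the right-hand side is continuous in $t$. For every continuous function $f$,*

$$\frac1{N\ell}\sum_{j=1}^{N-1}t^\star_j\,f\big(\Psi_N(j/N)\big)\to\mathbb E\Big[\int_0^\zeta f(\xi_t)\,dt\ \Big|\ \text{fixation}\Big].$$

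The limit process spends no time at the boundaries between cells. In this regime, successful trajectories therefore spend almost all their time near the equilibria. The nearly flat sojourn profile seen in [5] does not persist as $N$ grows.

## 4 Dynamics in two environments

### 4.1 Notation

Let $\sigma=\pm$, and start in the state $+$, assumed favourable. Let $p^\pm$ be the probability per step of leaving $\pm$. As in [5], the mean period is $T=1/p^++1/p^-$, and the fraction of time spent in $+$ is $\delta^+=p^-/(p^++p^-)$. We put

$$\alpha^N=(\alpha^N_+,\alpha^N_-)=N\ell\,(p^+,p^-).$$

This vector stays in a compact subset of $(0,\infty)^2$ exactly when $T$ is of order $N\ell$ and $\delta^+$ stays away from $0$ and $1$.

### 4.2 Optimal switching

**Theorem 3.** *Consider a passable pair of games with at least two common internal equilibria, started in a favourable environment. There is $\kappa>0$ for which the following hold.*

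(a) *If $\alpha^N$ eventually leaves every compact subset of $(0,\infty)^2$, then $Q(tN\ell)\to0$ for every $t$. If in addition $T\le e^{\kappa N}$, then $t^\star/(N\ell)\to\infty$.*

(b) *The function $\Theta$ attains its minimum on a non-empty compact set $\mathcal M\subset(0,\infty)^2$, and $\min\Theta>L$. We have*

$$\min_{p^+,\,p^-:\ T\le e^{\kappa N}}t^\star=\big(\min\Theta+o(1)\big)\,N\log N,$$

*and the minimising parameters satisfy $\operatorname{dist}(\alpha^N,\mathcal M)\to0$.*

(c) *For each $t>L$, the maximum of $Q(tN\ell)$ over all $p^\pm\in[0,1]$ converges to $(1-q)\max_\alpha\mathbb P(\text{fixation},\ \zeta\le t)>0$. For large $N$ the maximising $\alpha^N$ lie in a fixed compact subset of $(0,\infty)^2$.*

Parts (b) and (c) establish the two optima reported in [5]. Slower switching leaves the population waiting at an attracting equilibrium. Under faster switching, a shared equilibrium becomes either hard to reach or hard to leave.

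### 4.3 Reversing games

A pair of games is *reversing* if $F_+$ and $F_-$ have the same zeros and opposite signs elsewhere. Such a pair is passable. Let $k$ be its number of internal equilibria. The examples of [4] have $k=1$, and those of [5] have $k=2$.

At each point $y$ inside a cell, other than a node, one environment moves $\xi$ to the right at a speed $v_R(y)$. The other moves it to the left at a speed $v_L(y)$. Let $\rho_R(y)$ be the rate $\alpha_\pm$ of leaving the first environment, divided by $v_R(y)$. Define $\rho_L(y)$ in the same way for the second. Set

$$U(y)=\int_0^y(\rho_R-\rho_L),\qquad S(y)=1+\int_0^y\rho_Re^{U}+\sum_{1\le j\le k:\ y_j<y}e^{U(y_j)},\qquad Z=S(k+2).$$

The function $U$ is piecewise linear, so all integrals below are elementary. Let $\sigma(j)$ be the environment in which $z_j$ attracts.

**Theorem 4.** *For a reversing pair, $P(\alpha)=1/Z$ and*

$$\begin{aligned}\Theta(\alpha)={}&\frac1Z\int_0^{k+2}\left[\frac{S\,\big(1+e^{-U}(Z-S)\big)}{v_R}+\frac{(Se^{-U}-1)(Z-S)}{v_L}\right]dy\\&+\frac2Z\sum_{j=1}^k\frac{e^{-U(y_j)}S(y_j)\big(Z-S(y_j)\big)}{\alpha_{\sigma(j)}}.\end{aligned} \tag{4}$$

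*The integrand and the summands, with their prefactors, are the density and the atoms of the limiting conditional sojourn measure.*

*If instead $\alpha^N\to(0,0)$ and $T\le e^{\kappa N}$, with $\kappa>0$ sufficiently small, then*

$$\varphi\to\frac{1-q}{k+1}. \tag{5}$$

The factor $1-q$ is the probability of escaping early loss. In the range covered by (5), the subsequent chance of fixation depends on the payoffs only through the number of equilibria. For $k=0$, formula (4) is a first-passage time of the classical telegraph process [16].

### 4.4 Three consequences

**Corollary 5.** *Consider a reversing pair.*

(a) *Suppose that $F_-=-F_+$, as for the Fermi process with $g_-=-g_+$. If $\alpha_+=\alpha_-=s/L$, then*

$$P=\frac1{k+1+s},\qquad\Theta=\frac L3\left(s+2(k+1)+\frac{k(k+2)}s+\frac1{s+k+1}\right). \tag{6}$$

*For $k\ge1$ this function $\Theta$ has a unique minimiser $s^*$, and $\sqrt{k(k+2)}<s^*<k+1$. For $k\ge2$, the period $T\le e^{\kappa N}$ that minimises $t^\star$ at $\delta^+=1/2$ is $(2L/s^*+o(1))N\log N$.*

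(b) *If $k\le1$, as in every two-player game, then $\Theta>L$ on $(0,\infty)^2$ and $\inf\Theta=L$. Hence $\Theta$ has no minimum.*

(c) *Take the Moran process of [5], with $g_\pm=\pm(1-x/0.3)(1-x/0.7)$ and $\beta=1/2$. For all large $N$, its fixation probability at $\delta^+=1/2$ is not monotone in $T$.*

Part (a) has a simple reading. The quantity $L/(k+1)$ is the average travel time between neighbouring equilibria, and at the optimum each environment lasts about this long. The fixation probability there is about half of the value (5), which quantifies the conflict between speed and success noticed in [5].

## 5 Conclusions and outlook

On the time scale $N\log N$ the three forces in the model separate. Selection sets the speeds, the environment sets the directions, and demographic noise decides early survival and the exit from shared equilibria. For reversing games, the limiting conditional fixation time has a minimum over the two switching rates exactly when there are at least two internal equilibria. This requires at least three players.

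Several questions remain. We have not proved that $\mathcal M$ is a single point. Theorems 1 and 2 cover passable games without shared equilibria, but Theorem 3 does not, and their optimal period may have a different order. We have also not treated optimal switching with an unfavourable initial environment, or conditional times for periods beyond $e^{\kappa N}$.

---

# Supplementary Material

Constants $c,C>0$ may depend on the games and on fixed parameters such as $M$, but not on $N$. Numbers of steps are rounded down. We write w.h.p. for "with probability tending to one".

Since $D_\sigma<1$, we have $\omega^+_{i,\sigma}+\omega^-_{i+1,\sigma}\le1$ for large $N$. Two populations exposed to the same environmental sequence can therefore be coupled so that they keep their order. In particular, the probability of fixation, eventually or by a given step, is non-decreasing in the initial number of mutants. We call this *monotonicity*.

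## S1 Estimates for the population

### S1.1 Away from equilibria

**Lemma 1.** *Let $0<a<b<1$, and suppose that $F_\sigma<0$ on $[a,b]$ for every state used by a protocol. From $x_0\le a$, the probability of reaching $[b,1]$ within $n$ steps is at most $ne^{-cN}$ for large $N$. The mirror statement holds when $F_\sigma>0$.*

*Proof.* On $[a,b]$ we have $\omega^+/\omega^-\le e^{-\theta}$ for some $\theta>0$, so $e^{\theta X}$ is a supermartingale there. By optional stopping, an entry from the left leads to a crossing with probability at most $e^{-\theta((b-a)N-2)}$. There are at most $n$ entries. ∎

**Lemma 2.** *Fix $M,\eta>0$. Let $G=G_N$ be bounded and Lipschitz on $[0,1]$, uniformly in $N$. Let $V'=1/G$ on each interval where $G\ne0$, and put*

$$J=\{x:\ |G(x)|\ge N^{-1+\eta},\ \ G(x)^2\ge N^{-1+\eta}x(1-x)\}.$$

*Then, uniformly over initial states and protocols,*

$$\max_{n\le MN\ell}\Big|\sum_{r<n}\mathbf 1_{\{x_r\in J\}}\Big[V(x_{r+1})-V(x_r)-\frac{F_{\sigma_r}(x_r)}{NG(x_r)}\Big]\Big|\to0\quad\text{in probability.}$$

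*Proof.* For $x\in J$,

$$V(x\pm1/N)-V(x)=\pm\frac1{NG(x)}+O\big(N^{-2}G(x)^{-2}\big).$$

By (1), each summand has conditional mean and conditional variance $O\big(x(1-x)N^{-2}G^{-2}\big)=O(N^{-1-\eta})$. Over $MN\ell$ steps these add up to $O(\ell N^{-\eta})$. Doob's inequality completes the proof. ∎

### S1.2 Near an internal equilibrium

From now on $\varepsilon=1/20$. Let $\sigma_0,\dots,\sigma_{n-1}$ be a deterministic sequence, depending on $N$, of environments that all have the internal equilibrium $z$. Put

$$u_r=x_r-z,\qquad\Pi(s,r)=\prod_{s\le j<r}\Big(1+\frac{F'_{\sigma_j}(z)}N\Big),\qquad v^2=\frac1{N^2}\sum_{s<n}\Pi(s+1,n)^2D_{\sigma_s}(z).$$

Over $N$ consecutive values of $s$, the product $\Pi(s,n)$ changes by a bounded factor. Hence

$$v\ge cN^{-1}\sqrt{\min(n,N)}\ \max_{0\le s\le n}\Pi(s,n). \tag{S1}$$

**Lemma 3.** *Suppose that $n\le MN\ell$, $|u_0|\le N^{-1/2+\varepsilon}$, and $\Pi(s,r)\le N^\varepsilon$ for all $s\le r\le n$. Then w.h.p. $\max_{r\le n}|u_r|\le N^{-1/2+3\varepsilon}$. If also $n\to\infty$, then $(u_n-\Pi(0,n)u_0)/v$ converges in law to a standard normal variable.*

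The lemma holds along arbitrary sequences, so it is uniform over data satisfying its hypotheses.

*Proof.* By (1),

$$u_r=\Pi(0,r)u_0+\sum_{s<r}\Pi(s+1,r)(e_s+m_s).$$

Here $|e_s|\le C(u_s^2+1/N)/N$. The $m_s$ are martingale differences, bounded by $2/N$, with conditional variance $N^{-2}\big(D_{\sigma_s}(z)+O(|u_s|+1/N)\big)$.

Let $\nu$ be the first step with $|u_\nu|>N^{-1/2+3\varepsilon}$, and replace $e_s,m_s$ by zero for $s\ge\nu$. The terms $e_s$ then contribute $O(\ell N^{-1+7\varepsilon})=o(N^{-1/2})$. For each $r$, Azuma's inequality shows that the terms $m_s$ contribute more than $N^{-1/2+2\varepsilon}$ in absolute value with probability at most $2\exp(-cN^{2\varepsilon}/\ell)$. Also $|\Pi(0,r)u_0|\le N^{-1/2+2\varepsilon}$. A union bound gives $\nu>n$ w.h.p.

By Cauchy–Schwarz, the terms $e_s$ contribute at most $CN^{-1+6\varepsilon}\sqrt n\,v=o(v)$ to $u_n$. By (S1), the differences $\Pi(s+1,n)m_s/v$ are bounded by a constant tending to zero. Their conditional variances sum to $1+o(1)$ in probability. A martingale array with these two properties has a standard normal limit [17, Chapter 3]. ∎

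In a constant environment with slope $\lambda=F'_\sigma(z)$, and for $n/N\to\infty$, summing the geometric series gives

$$v^2\sim\frac{D_\sigma(z)}{2|\lambda|N}\quad(\lambda<0),\qquad v^2\sim\Pi(0,n)^2\,\frac{D_\sigma(z)}{2\lambda N}\quad(\lambda>0). \tag{S2}$$

### S1.3 One environmental phase

We say that random frequencies $x^N$ *represent* a point $y\in(0,m+2)$ in either of two cases:

- $y$ is not a node, and $\Psi_N(x^N)\to y$ in probability;
- $y=y_j$, and $\sqrt N(x^N-z_j)$ converges in law to a symmetric distribution, possibly the point mass at zero.

In both cases $\Psi_N(x^N)\to y$ in probability.

**Lemma 4.** *Keep the environment fixed at $\sigma$. Let $\xi$ start from $y$, and let $n/(N\ell)\to t>0$.*

(a) *Suppose that $x_0$ represents $y$, and that $y$ is not a repelling node. For all $t$ outside a finite set, either $x_n$ represents $\xi_t$, or $\xi$ has been absorbed and w.h.p. the population has been absorbed at the same end. When $\xi_t$ is a node, the symmetric distribution is a non-degenerate normal law.*

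(b) *Suppose that $x_0$ represents a repelling internal node. Then the conclusion of (a) holds conditionally on each of two disjoint events, one for each direction of departure. Their probabilities tend to $1/2$.*

(c) *Suppose that $X_0=1$ and $\sigma$ is favourable. Then the conclusion of (a) holds with $y=0$, conditionally on an event whose probability tends to $1-q$. Outside that event the mutant is w.h.p. lost within $o(N\ell)$ steps.*

*For long phases the following holds.*

(d) *For an attracting internal equilibrium $z$ there are $a,M,\kappa>0$ such that $\sqrt N(x_r-z)$ converges to a non-degenerate centred normal law, uniformly for $|x_0-z|\le a$ and $MN\ell\le r\le e^{2\kappa N}$.*

*Proof.* We follow the population through the regions it visits.

*Between equilibria.* On the interval between two adjacent zeros of $F_\sigma$, let $V'=1/F_\sigma$. Near either end $z$,

$$V(x)=\frac{\log|x-z|}{F'_\sigma(z)}+O(1).$$

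At distances at least $N^{-d(z)}$ from the ends, $V(x)/\ell$ is therefore within $O(1/\ell)$ of a continuous piecewise linear function of $\Psi_N(x)$. The slope of this function is the reciprocal velocity of $\xi$, and it is constant on the cells that $\xi$ crosses instantly.

Take $\eta>0$ small, and apply Lemma 2 with $G=F_\sigma$ and parameter $\eta/2$. It gives $V(x_r)=V(x_0)+r/N+o(1)$ in probability, uniformly until the population comes within $N^{-d(z)+\eta}$ of an end $z$. This proves (a) before $\xi$ arrives at the attracting end, except at the time of an instant crossing. It also shows that the population enters the neighbourhood of that end within $O(\eta)N\ell$ steps of the arrival time.

*An attracting internal equilibrium.* Apply Lemma 3 from the moment of entry, or from step zero if $y$ is the node itself. For $t$ beyond the arrival time and $\eta$ small enough, the term $\Pi u_0$ is $o(N^{-1/2})$. Equation (S2) then gives the normal limit.

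*The boundaries.* Consider the layer of states within $N^{2\eta}$ individuals of a boundary. In it, $\omega^+/\omega^-$ converges uniformly to a constant different from one. The level at distance $i$ from the boundary is therefore visited $O(1)$ times on average before the layer is left, and each visit lasts $O(N/i)$ steps on average. The mean exit time is $O(\eta N\ell+N)$.

By the gambler's ruin formula, a population within $N^\eta$ individuals of an attracting boundary is absorbed w.h.p. before it otherwise leaves the layer. A single mutant in a favourable environment leaves the layer at its inner end with probability tending to $1-q$. By Markov's inequality, these stages take at most $\sqrt\eta\,N\ell$ steps, except with probability $O(\sqrt\eta)+o(1)$. Letting $\eta\to0$ completes (a) and (c).

*A repelling internal equilibrium.* Let $\lambda=F_\sigma'(z)>0$ and $0<t\le\varepsilon/(2\lambda)$. By Lemma 3 and (S2), $\sqrt N\,u_n/\Pi(0,n)$ converges to the sum of a symmetric variable and an independent non-degenerate centred normal variable. This sum is symmetric and has no atom at zero. Thus $|u_n|=N^{-1/2+\lambda t+o(1)}$ in probability, and its sign is asymptotically fair. Applying (a) from this point proves (b).

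*Long phases.* Choose $a$ so that $z$ is the only point $z_j$ within distance $3a$ of itself. For small $\kappa$, Lemma 1 keeps the population within $2a$ of $z$ for $e^{2\kappa N}$ steps w.h.p. Over the last $MN\ell$ steps, monotonicity places it between populations started at the lattice points nearest to $z\pm2a$. For large $M$, part (a) gives both of these the same normal limit. This proves (d). ∎

## S2 The speed limit and the scaling limit

**Proof of Theorem 1(a).** There is an interval on which all $F_\sigma$ are negative. Apply Lemma 1 and reduce $c$. ∎

**Proof of Theorem 1(b).** For small $\eta>0$, take

$$G=\max\{F^*,\ N^{-1/2+\eta}x(1-x),\ N^{-1+\eta}\}.$$

Near $0$ and $1$ we have $F^*\ge cx(1-x)$, and elsewhere $G\ge cN^{-1/2+\eta}$. So Lemma 2, with parameter $\eta/2$, applies with $J=[0,1]$ for large $N$. Since $F_\sigma\le G$, w.h.p.

$$V(x_n)-V(1/N)\le t\ell+1\qquad\text{for all }n\le tN\ell.$$

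On the other hand, integrating $1/G$ near the zeros of $F^*$ gives $V(1)-V(1/N)=(L-O(\eta))\ell+O(1)$. For $t<L$ and small $\eta$ this excludes fixation. ∎

**Proof of Theorems 1(c) and 2.**

*Bounded times.* By (3), the environments can be coupled with the continuous-time chain so that, almost surely, each successive state eventually agrees and each rescaled holding time converges. Condition on the environment. Up to a fixed time $M$ there are finitely many phases.

Apply Lemma 4(c) to the first phase and Lemma 4(a,b) to each later one, conditioning each time on the branch taken. The exceptional durations of a phase form a finite set determined by the earlier phases, so they are almost surely avoided. By induction, at the end of each phase the population represents $\xi$ or has been absorbed with it. The same holds at all but finitely many intermediate times. Each sequence of branches has, in the limit, $1-q$ times its probability for $\xi$.

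We now use dominated convergence, first in time and then over the environment. Up to time $M$, the outcome, the rescaled absorption time and the rescaled sum of $f(\Psi_N(x_n))$ before absorption converge jointly in law. The limit is that of $\xi$ with probability $1-q$, and immediate loss with probability $q$. Here $M$ may be any time that is not an atom of $\zeta$.

*Fixation shortly after time $L$.* Split each internal cell at its node, and call the resulting halves and the two boundary cells *segments*. By passability, each segment is crossed rightwards in some environment. Choose a fastest one. If $F^*(z_j)>0$ the crossing is instant, and otherwise its duration is the corresponding term of (2).

Consider the following event, for a small $\eta>0$. Every coin points right. Whenever $\xi$ starts to move through a segment at finite speed, or starts to wait at its left end, the environment switches within time $\eta$ to the state chosen for that segment, unless it is already there. No other switch occurs.

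This event prescribes at most one switch per segment, so it has positive probability. On it $\xi$ never moves left, and fixation occurs by time $L+(2m+2)\eta$. Together with the previous step this proves Theorem 1(c) and $P(\alpha)>0$.

*Unbounded times.* By Theorem 1(c) and monotonicity, the probability of fixation within $(L+1)N\ell$ steps is at least $c$ from every state $(i,\sigma_0)$ with $i\ge1$. From any state, the environment visits $\sigma_0$ within $N\ell$ steps with probability at least $c$. Hence absorption occurs within $(L+2)N\ell$ steps with probability at least $c^2$, from every state.

The rescaled absorption times thus have a uniform exponential tail, and so does $\zeta$. We may let $M\to\infty$ and take expectations in the first step. This gives all the limits in Theorem 2. ∎

## S3 Optimal switching

### S3.1 Environments that average out

**Lemma 5.** *Fix $M$. Take deterministic sequences of environments that all have the internal equilibrium $z$. Suppose that, for a constant $\lambda$,*

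$$\max_{r\le MN\ell}\Big|\sum_{s<r}F'_{\sigma_s}(z)-\lambda r\Big|=o(N\ell). \tag{S3}$$

*Let $i=\lfloor Nz\rfloor$.*

(a) *From $X_0=i$, we have $\mathbb P(X_n\ge i)\ge\frac12-o(1)$, uniformly in $n\le MN\ell$.*

(b) *For fixed $a>0$, a population started below $z-a$ w.h.p. does not reach $z+a$ within $MN\ell$ steps.*

*Proof.* By (S3), $\log\Pi(s,r)=\lambda(r-s)/N+o(\ell)$ uniformly.

For (a) it suffices to consider sequences $n$ that are bounded or tend to infinity. For bounded $n$, the law of $X_n-i$ is within $o(1)$ of that of a sum of independent symmetric steps, which gives the bound. Suppose that $n\to\infty$ and that $\Pi\le N^\varepsilon$ up to step $n$. By (S1), both $u_0$ and $\Pi(0,n)u_0$ are $o(v)$, so Lemma 3 gives $\mathbb P(X_n\ge i)\to1/2$.

If $\lambda\le0$, then $\Pi\le N^{o(1)}$ throughout, and (a) follows. For (b), a population passing $z$ must visit $i$. Lemma 3 then confines it near $z$ for the remaining steps.

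Now let $\lambda>0$. We claim that a population with $|u|\ge N^{-1/2+\varepsilon/4}$ w.h.p. keeps $|u|\ge N^{-1/2+\varepsilon/8}$ until step $MN\ell$. Choose $b>0$ such that $F_\sigma(z+u)/u\ge F_\sigma'(z)-\lambda/2$ for $0<|u|\le b$. Suppose that the bound first fails at step $r$, and let $s$ be the start of the last stretch spent in $|u|\le b$. Then

$$\log|u_r|-\log|u_s|\le-\varepsilon\ell/8.$$

But Lemma 2 with $G=x-z$, together with (S3), shows that w.h.p. every such stretch satisfies

$$\log|u_r|-\log|u_s|\ge\frac{\lambda(r-s)}{2N}-o(\ell).$$

This contradiction proves the claim, and hence (b).

For (a), let $n_1=\varepsilon N\ell/(2\lambda)$. Steps $n\le n_1$ were covered above. At step $n_1$, (S1) gives $v\ge N^{-1/2+\varepsilon/2-o(1)}$. So $u_{n_1}\ge N^{-1/2+\varepsilon/4}$ with probability tending to $1/2$, and the claim keeps $u$ positive afterwards. ∎

### S3.2 Comparing the two environments

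The next bound holds however small the fixation probabilities are.

**Lemma 6.** *There is $\kappa>0$ with the following property. If $z$ is an internal equilibrium of environment $\sigma$ and $i=\lfloor Nz\rfloor$, then, uniformly over switching probabilities with $p^\sigma\ge e^{-\kappa N}$,*

$$\varphi_{i,\sigma}\ge\big(\tfrac12-o(1)\big)\,\varphi_{i,-\sigma}.$$

*Proof.* Start from $i$ in the constant environment $\sigma$. We claim that $\mathbb P(X_n\ge i)\ge\frac12-o(1)$, uniformly for $n\le e^{2\kappa N}$.

Take $M$ large. For $n\le MN\ell$ the claim is Lemma 5(a). For larger $n$ and attracting $z$, it follows from Lemma 4(d). If $z$ is repelling, take $a>0$ small. Lemma 4(b) places the population above $z+2a$ at step $MN\ell$ with probability tending to $1/2$. Lemma 1 then keeps it above $z+a$, if $\kappa$ is small.

The time $\nu$ of the first switch is independent of the population's moves up to that time, and $\nu\le e^{2\kappa N}$ w.h.p. By monotonicity,

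$$\varphi_{i,\sigma}=\mathbb E\,\varphi_{X_\nu,-\sigma}\ge\mathbb P(X_\nu\ge i)\,\varphi_{i,-\sigma}.\qquad∎$$

### S3.3 Proof of Theorem 3

Let $z<z'$ be common internal equilibria, and take $\kappa$ from Lemma 6. The condition $T\le e^{\kappa N}$ implies $p^\pm\ge e^{-\kappa N}$. To prove (a), fix $M$ and pass to subsequences. There are two cases.

**Fast switching: $\alpha_+^N+\alpha_-^N\to\infty$.** We may assume that $\delta^+$ converges. Put $\gamma=p^++p^-$, and let $f(\sigma)$ be $F'_\sigma(z)$ minus its stationary mean. Then $\mathbb E[f(\sigma_{r+1})\mid\sigma_r]=(1-\gamma)f(\sigma_r)$, so

$$\gamma\sum_{s<r}f(\sigma_s)=f(\sigma_0)-f(\sigma_r)+W_r,$$

where $W$ is a martingale whose increments have variance $O(\gamma)$. By Doob's inequality, the partial sums of $f$ up to step $MN\ell$ are of order at most $(1+\sqrt{\gamma N\ell})/\gamma=o(N\ell)$ in probability. Thus (S3) holds w.h.p. at $z$, and likewise at $z'$, for either initial environment.

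Condition on the environmental sequence. Lemma 5(b) at $z'$ gives $Q(MN\ell)\to0$. Now start from $i=\lfloor Nz\rfloor$, in either environment $\sigma$. Lemma 5(a) at $z$ and Lemma 5(b) at $z'$ give

$$\mathbb P_{i,\sigma}(i\le X_n<N)\ge\tfrac12-o(1),\qquad\text{uniformly in }n\le MN\ell.$$

Suppose that $T\le e^{\kappa N}$. On the event $\{X_n\ge i\}$, monotonicity and Lemma 6 give $\varphi_{X_n,\sigma_n}\ge(\frac12-o(1))\varphi_{i,\sigma}$. The conditional fixation time from $(i,\sigma)$ is therefore

$$\frac1{\varphi_{i,\sigma}}\sum_{n\ge0}\mathbb E_{i,\sigma}\big[\varphi_{X_n,\sigma_n};\ X_n<N\big]\ \ge\ \big(\tfrac14-o(1)\big)MN\ell.$$

Every successful trajectory passes through $i$, so the strong Markov property gives the same bound for $t^\star$. Since $M$ is arbitrary, $t^\star/(N\ell)\to\infty$.

**Slow switching: $\alpha^N$ is bounded and $\min(\alpha_+^N,\alpha_-^N)\to0$.** Two or more switches include one in each direction. They occur within $MN\ell$ steps with probability at most $M\min(\alpha_+^N,\alpha_-^N)\to0$.

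With at most one switch, a successful population must travel either from $1/N$ to $(z+z')/2$, or from $(z+z')/2$ to $1$, in a single environment. Each $F_\sigma$ changes sign at both $z$ and $z'$. Either journey thus crosses an interval of negative drift, and Lemma 1 gives $Q(MN\ell)\to0$.

Suppose that $T\le e^{\kappa N}$. We show that $\varphi$ is bounded below. Fix a large $M_0$. Since $\alpha^N$ is bounded, either environment persists for $M_0N\ell$ steps with probability at least $c$.

Let $a_1$ be the first positive zero of $F_+$. Lemma 4(c) and monotonicity give $\varphi\ge c\,\varphi_{\lfloor Na_1\rfloor,+}$. Next, suppose that $a_j<1$ is attracting in environment $\sigma$. By passability, $F_{-\sigma}>0$ just to the right of $a_j$. Let $a_{j+1}$ be the next zero of $F_{-\sigma}$, which is attracting in environment $-\sigma$.

In that constant environment, Lemma 4 takes the population from $\lfloor Na_j\rfloor$ to at least $\lfloor Na_{j+1}\rfloor$ at step $M_0N\ell$, with probability at least $\frac14-o(1)$. Combining this with Lemma 6 gives

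$$\varphi_{\lfloor Na_j\rfloor,\sigma}\ge c\,\varphi_{\lfloor Na_{j+1}\rfloor,-\sigma}.$$

The sequence $a_j$ reaches $1$ after finitely many terms, so $\varphi\ge c$. Consequently

$$t^\star\ge MN\ell\,\big(1-Q(MN\ell)/\varphi\big)=(1-o(1))\,MN\ell.$$

This completes (a).

**The optima.** Theorem 2 holds along every sequence $\alpha^N\to\alpha$. Hence $\Theta$ is continuous, and $t^\star/(N\ell)\to\Theta$ uniformly on compact subsets of $(0,\infty)^2$.

Suppose that $\Theta$ stayed bounded along a sequence leaving every compact set. Choosing $N$ large enough for each term would contradict (a). So $\Theta$ has a non-empty compact set of minimisers. By (a), the minimisers of $t^\star$ also stay in a compact set, and uniform convergence there gives the limits in (b).

On fixation, $\xi$ needs time at least $L$ to cross the segments, and it must also wait at the node of $z$. Hence $\min\Theta>L$.

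The first such wait is exponentially distributed and independent of the rest of the trajectory. So $\zeta$ has no atoms on the event of fixation, and $Q(tN\ell)$ also converges locally uniformly. For $t>L$ its limit is positive by Theorem 1(c). By (a), the limit tends to zero as $\alpha$ leaves every compact set. The argument used for (b) now gives (c). ∎

## S4 Calculations for reversing games

### S4.1 Proof of Theorem 4

*Fixation probability.* Put $h_R=S/Z$ and $h_L=(S-e^U)/Z$. Between nodes,

$$h_R'=\rho_R(h_R-h_L),\qquad h_L'=\rho_L(h_R-h_L).$$

These are the backward equations for a process moving right and left, respectively. At an internal node,

$$h_R(y_j-)=h_L(y_j+)=\tfrac12\big[h_R(y_j+)+h_L(y_j-)\big]=S(y_j)/Z,$$

which expresses the fair coin. Assign this value to the waiting state. The resulting function of the process is a bounded martingale, with $h_L(0)=0$ and $h_R(k+2)=1$. It is therefore the fixation probability, and $P=h_R(0)=1/Z$.

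*Sojourn times.* Let $n_R(y)$ and $n_L(y)$ be the mean numbers of rightward and leftward crossings of $y$. They are finite, because the mean number of switches before $\zeta$ is finite. A trajectory makes one more rightward than leftward crossing if it fixes, and equally many otherwise. Hence $n_R=n_L+P$.

The mean time spent moving right in $dy$ is $n_R\,dy/v_R$, and the mean number of switches during that time is $\rho_Rn_R\,dy$. The same holds for leftward motion. Counting turns between nodes gives $n_R'=-\rho_Rn_R+\rho_Ln_L$, or equivalently

$$(e^Un_L)'=-PS'.$$

At an internal node the two directions of departure are equally likely, so

$$n_L(y_j-)=n_R(y_j+)=n_L(y_j+)+P.$$

Thus $e^Un_L+PS$ is constant across nodes as well. Since $n_L$ vanishes at the right end,

$$n_L=Pe^{-U}(Z-S).$$

By the Markov property, the conditional sojourn density is $(n_Rh_R/v_R+n_Lh_L/v_L)/P$. Node $y_j$ is visited $2n_L(y_j-)$ times on average. Each visit has mean duration $1/\alpha_{\sigma(j)}$ and is followed by fixation with probability $S(y_j)/Z$, independently of its duration. Dividing the product of these three factors by $P$ gives the atom at $y_j$. Adding the contributions yields (4).

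*Very slow switching.* Fix $M$ large. Under the hypotheses for (5), each of any fixed number of initial phases lasts between $2MN\ell$ and $e^{2\kappa N}$ steps w.h.p. Apply Lemma 4(a–c) to the first $MN\ell$ steps of a phase, and Lemma 4(d) to the rest.

The first phase ends at $z_1$ with probability tending to $1-q$. Each later phase takes the population from its internal equilibrium to one of the two neighbours, with limiting probability $1/2$ each. The indices of the equilibria visited therefore converge to a simple random walk on $\{0,\dots,k+1\}$ started at $1$. This walk is absorbed almost surely, and it ends at $k+1$ with probability $1/(k+1)$. ∎

### S4.2 Proof of Corollary 5

(a) Here $U=0$ and $Z=k+1+s$. Write $\alpha=s/L$, and use $S$ as the variable of integration in (4). The integrand becomes $H(S)/(\alpha Z)$, where

$$H(S)=Z+2(S-1)(Z-S),\qquad\int_1^ZH=\frac{Z^3-1}3.$$

Node $y_j$ removes the interval $[S_j,S_j+1]$ from the range of integration, where $S_j=S(y_j)$. The integral of $H$ over this interval is $2S_j(Z-S_j)+\frac13$, and the node contributes $2S_j(Z-S_j)$ in its place. Hence

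$$\Theta=\frac{Z^3-k-1}{3\alpha Z},$$

and partial fractions give (6).

For $k\ge1$ the expression (6) is strictly convex in $s$ and diverges at both ends. Its minimiser satisfies

$$s^2\big(1-(s+k+1)^{-2}\big)=k(k+2).$$

The bracket lies strictly between $k(k+2)/(k+1)^2$ and $1$, which gives the stated bounds. For $k\ge2$, Theorem 3(a) and locally uniform convergence transfer the minimiser to finite $N$, with $T=2N\ell/\alpha$.

(b) On fixation $\zeta\ge L$, and the inequality is strict with positive probability. So $\Theta>L$. For $k=0$, formula (4) gives $\Theta\to L$ as $\alpha\to(0,0)$.

For $k=1$, let $\alpha_-\to0$ with $\alpha_+$ fixed. In this limit $S=e^U$ to the left of $y_1$, and $S=Z=2e^{U(y_1)}$ to its right. Formula (4) becomes $L+1/\alpha_+$. Now let $\alpha_+\to\infty$.

(c) In the first cell $v_R=e^{1/2}-1$ and $v_L=1-e^{-1/2}$. In the last cell these values are exchanged. In the two internal cells both speeds equal $1/5$.

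For $\alpha_+=\alpha_-=\alpha$, the function $U$ therefore falls from $0$ to $-\alpha$ on $[0,1]$, is constant on $[1,3]$, and returns to $0$ on $[3,4]$. With $K=\coth(1/4)\approx4.08$,

$$Z=1+K+(10\alpha+2-K)\,e^{-\alpha}.$$

As $\alpha$ increases, $Z$ rises from $3$ to about $8.07$ at $\alpha=(8+K)/10\approx1.21$, and then falls towards $1+K\approx5.08$. So $P=1/Z$ has a strict interior minimum. Applying Theorem 2 at this value of $\alpha$ and at one value on each side proves the claim. ∎
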